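\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\textbf{A Multiplicative Ergodic Theorem and Random Lyapunov Exponents for Nonassociative Random Walks on the Cone of Positive Definite Matrices}}
\author{Claude}
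\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random walk $S_n=S_{n-1}^{1/2}X_nS_{n-1}^{1/2}$ on the cone of $m\times m$ positive definite matrices without assuming that the steps $X_n$ are orthogonally invariant. The operation defining the walk is not associative, so the classical theory of random matrix products does not apply. For stationary ergodic steps with $\E\|\log X_1\|<\infty$, we prove that $S_n^{1/n}$ converges almost surely, simultaneously for all starting points. For i.i.d.\ steps whose distribution has an absolutely continuous component, and for which $\|\log X_1\|$ has an exponential moment, we prove that the Lyapunov exponents are distinct, that the limiting flag of eigenspaces has a density, and that a central limit theorem holds. The exponents can be random: for Wishart steps whose matrix parameter is not a multiple of the identity, they have a density whose support is an explicit polytope of dimension $m-1$. We also show that the Hoffmann-J{\o}rgensen inequality fails without invariance, already for $m=2$.
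\end{abstract}

\section{Introduction}

This paper develops a limit theory for the random walk
\begin{equation}\label{walk}
S_n=S_{n-1}\circ X_n,\qquad\text{where}\quad A\circ B=A^{1/2}BA^{1/2},
\end{equation}
on the cone $\Pm$ of real $m\times m$ positive definite matrices, $m\ge2$. Bagyan and Richards \cite{BR}, motivated by applications such as diffusion tensor imaging and financial volatility, derived inequalities of Hoffmann-J{\o}rgensen type for this walk from work of Khare and Rajaratnam \cite{KR}. Arista, Bisi and O'Connell \cite{ABO} proved theorems of Matsumoto--Yor and Dufresne type for it, and Konakov and Menozzi \cite{KM} obtained limit theorems for its counterpart on hyperbolic space.

In those articles the steps are independent and orthogonally invariant. That assumption conceals the nonassociativity of $\circ$, for the walk then has the distribution of a symmetrized product of independent matrices \cite[Proposition 3.1]{ABO}. For i.i.d.\ products one has the theorems of Furstenberg and Kesten \cite{FK} and Oseledets \cite{Os}, the criteria of Guivarc'h and Raugi \cite{GR} and Gol'dsheid and Margulis \cite{GM} for simplicity of the Lyapunov spectrum, and central limit theorems \cite{BL}. In the invariant case the exponents are given by a formula of Newman \cite{Ne}; see also \cite{Re} and \cite[Appendix C]{ABO}. Without invariance, each step enters the product after a rotation that depends on the whole past of the walk, and the rotated steps need not be stationary. Neither the results just mentioned nor their extension to isometries of nonpositively curved spaces \cite{KaM} then apply, and we know of no earlier law of large numbers for \eqref{walk} with general steps.

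We prove analogues of these classical theorems for non-invariant steps, and we find that one classical conclusion is false: the Lyapunov exponents of an i.i.d.\ sequence need not be deterministic. The eigenspaces of $S_n$ settle into a random position, and that position determines the growth rates.

In Section \ref{sec:prelim} we show that the change in the sum of the $r$ largest log-eigenvalues during one step lies between two log-minors of that step. In Section \ref{sec:met} we combine this with a maximum principle to prove the multiplicative ergodic theorem, Theorem \ref{thm:met}: if the steps are stationary and ergodic and $\E\|\log X_1\|<\infty$, then $n^{-1}\log S_n$ converges almost surely for all $S_0$. No irreducibility or regularity is required, and for i.i.d.\ steps the moment condition is necessary.

In Section \ref{sec:simple} we treat i.i.d.\ steps for which $\|\log X_1\|$ has an exponential moment. Theorem \ref{thm:simple} states that, under a nondegeneracy condition, the exponents are distinct for almost every $S_0$. They are distinct for every $S_0$ if the step distribution has an absolutely continuous component. The main tool is an explicit measure on $\Pm$ which is expanded by every map $S\mapsto S\circ X$. We then deduce a central limit theorem and, for steps with a positive density, determine the support of the limit. Our terminology of collisions, and the plan of first finding asymptotic velocities, are suggested by $N$-body scattering theory \cite{DG}, although we use no result from that subject.

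In Section \ref{sec:wishart} we specialize to the Wishart distribution $W_m(a,\Sigma)$, the case $\Sigma=I_m$ being the one studied in \cite{BR}. The exponents are deterministic only if $\Sigma$ is scalar, that is, a multiple of $I_m$. Otherwise they have a density whose support is the intersection of a translated permutohedron with the Weyl chamber.

Finally, Appendix \ref{app} shows that, for $m=2$, no choice of constants makes the Hoffmann-J{\o}rgensen inequality valid for all i.i.d.\ steps.

\section{Eigenvalues and eigenspaces of random walks on $\Pm$}\label{sec:prelim}

For $S\in\Pm$, let $\mu(S)=(\mu_1(S),\dots,\mu_m(S))$ list the eigenvalues of $\log S$ in decreasing order. The Euclidean norm $|\mu(S)|$ is the Riemannian distance $d_R(I_m,S)$. We put $\rho(S)=\|\log S\|=\max_r|\mu_r(S)|$, and we define the partial sums and the \emph{gaps}
\[
w_r=\mu_1+\dots+\mu_r\quad(0\le r\le m),\qquad g_r=\mu_r-\mu_{r+1}=2w_r-w_{r-1}-w_{r+1}\quad(0<r<m).
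\]
The smallest gap is $G(S)=\min_r g_r(S)$. A prime denotes transposition.

A subspace $V\subseteq\R^m$ with orthonormal basis $v_1,\dots,v_r$ is represented, up to sign, by the unit vector $v=v_1\wedge\dots\wedge v_r$. If $W$ is represented by $u$, we set $\delta(V,W)=\min_\pm|v\pm u|$. For $X\in\Pm$ define
\[
h_r(X,V)=\log\langle(\wedge^rX)v,v\rangle=\log\det(v_i'Xv_j),\qquad h_0=0.
\]
The spectrum of $\wedge^rX$ lies in $[e^{-m\rho(X)},e^{m\rho(X)}]$, and therefore
\begin{equation}\label{lip}
|h_r(X,V)|\le m\rho(X),\qquad |h_r(X,V)-h_r(X,W)|\le 2e^{2m\rho(X)}\delta(V,W).
\end{equation}

Let $\Fl$ be the compact, connected manifold of complete flags $F=(F^0\subset F^1\subset\dots\subset F^m)$ in $\R^m$. It carries the metric $\delta(F,\wt F)=\max_r\delta(F^r,\wt F^r)$ and an orthogonally invariant probability measure $\mathrm{d}F$. Put
\[
H_r(X,F)=h_r(X,F^r)-h_{r-1}(X,F^{r-1}),\qquad H=(H_1,\dots,H_m),\qquad \xi_r=H_r-H_{r+1}.
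\]
If $F$ is generated by the columns of $k\in O(m)$, then the numbers $e^{H_r(X,F)}$ are the squared diagonal entries of the Cholesky factor of $k'Xk$. In particular $|H_r(X,F)|\le\rho(X)$. We write $F(S)$ for the flag generated by the eigenvectors of $S$, taken in order of decreasing eigenvalues, with a fixed Borel choice when there are ties.

Part (iii) of the next lemma is the analogue of the estimate used by Raghunathan \cite{Ra} in his proof of Oseledets' theorem.

\begin{lemma}\label{lem:step}
Let $S,X\in\Pm$, $\wt S=S\circ X$, $V=F(S)^r$ and $\wt V=F(\wt S)^r$, where $1\le r\le m$. Then
\begin{itemize}
\item[(i)] $|\mu_r(\wt S)-\mu_r(S)|\le\rho(X)$;
\item[(ii)] $h_r(X,V)\le w_r(\wt S)-w_r(S)\le h_r(X,\wt V)$;
\item[(iii)] $\delta(V,\wt V)\le2\exp\big(2m\rho(X)-\tfrac12g_r(S)\big)$ if $r<m$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the matrix inequalities $e^{-\rho(X)}S\le\wt S\le e^{\rho(X)}S$.

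Let $Y=e^{-w_r(S)/2}\wedge^rS^{1/2}$ and $Z=\wedge^rX$, and let $v,u$ represent $V,\wt V$. Then $0<Y\le I$ and $Yv=v$. The largest eigenvalue of $YZY$ is $t=\exp(w_r(\wt S)-w_r(S))$, with eigenvector $u$. Hence $t\ge\langle YZYv,v\rangle=\langle Zv,v\rangle$. On the other hand $ZYu=tY^{-1}u$, so the Cauchy--Schwarz inequality gives
\[
t\le t\langle Y^{-1}u,u\rangle=\langle ZYu,u\rangle\le\langle ZYu,Yu\rangle^{1/2}\langle Zu,u\rangle^{1/2}=t^{1/2}\langle Zu,u\rangle^{1/2}.
\]
This proves (ii).

The restriction of $Y$ to $v^\perp$ has norm $e^{-g_r(S)/2}$. So the component of $u=t^{-1}YZYu$ orthogonal to $v$ has length at most $t^{-1}\|Z\|e^{-g_r(S)/2}\le e^{2m\rho(X)-g_r(S)/2}$, which gives (iii).
\end{proof}

For the walk \eqref{walk} we abbreviate $w_r(n)=w_r(S_n)$, $g_r(n)=g_r(S_n)$, $F_n=F(S_n)$, $\rho_n=\rho(X_n)$ and $\rho_n^*=\max_{j\le n}\rho_j$. We say that gap $r$ is \emph{open} at time $n$ if
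\[
g_r(n)\ge 8m\rho^*_{n+1}+8\log(n+1).
\]

\begin{lemma}\label{lem:open}
Let $1\le s\le t\le\infty$, with $s$ finite, and suppose that gap $r$ is open at all times $n$ with $s\le n<t$. If $t=\infty$ then $F^r_\infty=\lim_nF_n^r$ exists. In all cases,
\[
|w_r(j)-w_r(j-1)-h_r(X_j,F_t^r)|\le6j^{-3},\qquad s<j\le t.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step}(iii), $\delta(F^r_{i-1},F^r_i)\le2e^{-2m\rho_i^*}i^{-4}$ for $s<i\le t$, which proves the first assertion. By \eqref{lip}, both $h_r(X_j,F^r_{j-1})$ and $h_r(X_j,F_j^r)$ are within $4\sum_{i\ge j}i^{-4}\le6j^{-3}$ of $h_r(X_j,F_t^r)$. Now apply Lemma \ref{lem:step}(ii).
\end{proof}

\section{A multiplicative ergodic theorem on $\Pm$}\label{sec:met}

When $\E\rho_1<\infty$, we define the continuous functions
\[
f_r(V)=\E\,h_r(X_1,V),\qquad \Lambda(F)=\E\,H(X_1,F).
\]

\begin{theorem}\label{thm:met}
Let $\{X_n\}$ be a stationary ergodic sequence in $\Pm$ with $\E\|\log X_1\|<\infty$. With probability one, the following statements hold for every $S_0\in\Pm$.
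\begin{itemize}
\item[(i)] The limit $L=\lim_n n^{-1}\log S_n$ exists. We call its eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ the Lyapunov exponents, and write $\lambda=(\lambda_1,\dots,\lambda_m)$.
\item[(ii)] If $\lambda_r>\lambda_{r+1}$, then $F_n^r$ converges exponentially fast to a subspace $F_\infty^r$, the sequence $w_r(n)-\sum_{j\le n}h_r(X_j,F^r_\infty)$ converges, and $\lambda_1+\dots+\lambda_r=f_r(F^r_\infty)$.
\item[(iii)] In particular, if the exponents are distinct, then $F_n\to F_\infty$,
\[
\lambda=\Lambda(F_\infty),\qquad\text{and}\qquad \mu(S_n)-\sum_{j=1}^nH(X_j,F_\infty)\ \text{ converges}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Define
\[
\Delta_n=\max_r\,\max_{j\le n}\,\sup_V\Big|\sum_{i=1}^jh_r(X_i,V)-jf_r(V)\Big|.
\]
By \eqref{lip} and dominated convergence, the mean of $\sup_{\delta(V,W)\le\eps}|h_r(X_1,V)-h_r(X_1,W)|$ tends to $0$ with $\eps$. Apply Birkhoff's theorem to this modulus of continuity, to $h_r(X_1,V)$ for $V$ in a finite $\eps$-net, and to $\rho_1$. We find that, almost surely,
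\[
\Delta_n=o(n),\qquad \rho_1+\dots+\rho_n=O(n),\qquad\rho_n^*=o(n).
\]
The rest of the proof is deterministic and uses only these three facts. By Lemma \ref{lem:open}, if gap $r$ is open throughout $[s,t]$ then
\begin{equation}\label{affine}
|w_r(j)-w_r(s)-(j-s)f_r(F_t^r)|\le2\Delta_j+2,\qquad s\le j\le t.
\end{equation}

Put $y_r(n)=w_r(n)/n$. By Lemma \ref{lem:step}(i) these sequences are bounded and $y_r(n+1)-y_r(n)\to0$. Also $y_0=0$, and $y_m$ converges because determinants multiply. Let $z=(z_0,\dots,z_m)$ be a limit point of the vectors $y(n)$, and note that $2z_r\ge z_{r-1}+z_{r+1}$. Fix $\eps>0$ and set
\[
u_r(n)=y_r(n)-z_r-\eps r(m-r),\qquad \Theta=\max_{0\le r\le m}\limsup_nu_r(n).
\]
We claim that $\Theta\le0$. Suppose otherwise, and let $r$ attain the maximum, so that $0<r<m$. Taking second differences in $r$, we get
\begin{equation}\label{second}
g_r(n)/n\ \ge\ 2u_r(n)-u_{r-1}(n)-u_{r+1}(n)+2\eps\ \ge\ 2\big(u_r(n)-\Theta\big)+2\eps-o(1).
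\end{equation}

Let $p\to\infty$ through a sequence along which $u_r(p)\to\Theta$. Let $s<p<t$ be the times nearest to $p$ at which $u_r\le\Theta-\eps/2$. Since $\liminf u_r\le-\eps$, these times exist and $s\to\infty$. As the increments of $u_r$ tend to $0$, both $u_r(s)$ and $u_r(t)$ tend to $\Theta-\eps/2$. By \eqref{second}, $g_r(j)\ge(\eps-o(1))j$ on $[s,t]$, so gap $r$ is open there. Dividing \eqref{affine} by $j$, we see that on $[s,t]$ the function $y_r$ is uniformly within $o(1)$ of a function of the form $a+b/j$. Such a function is monotone, so $u_r(p)\le\max\{u_r(s),u_r(t)\}+o(1)$. This contradiction proves the claim.

Letting $\eps\to0$, we obtain $\limsup y_r\le z_r$ for every $r$ and every limit point $z$. Hence $y(n)$ converges, and so does $\mu(S_n)/n$; call the latter limit $\lambda$.

If $\lambda_r>\lambda_{r+1}$ then $g_r(n)$ grows linearly, and (ii) follows from Lemmas \ref{lem:step}(iii) and \ref{lem:open}. Let $P_n^r$ be the orthogonal projection onto $F_n^r$. Then
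\[
\frac1n\log S_n=\sum_{r=1}^{m-1}\frac{g_r(n)}nP_n^r+\frac{\mu_m(S_n)}nI_m.
\]
In each term of the sum, either the coefficient tends to $0$ or both factors converge. This proves (i), and (iii) follows from (ii).
\end{proof}

\begin{remark}
(i) For i.i.d.\ steps the moment condition is necessary. Indeed $d_R(I_m,X_n)=d_R(S_{n-1},S_n)\le|\mu(S_{n-1})|+|\mu(S_n)|$. So if $n^{-1}\log S_n$ is bounded with positive probability, the Borel--Cantelli lemma forces $\E\rho_1<\infty$.

(ii) Every complete totally geodesic submanifold of $\Pm$ through $I_m$ is closed under $\circ$. Thus Theorem \ref{thm:met} also covers the Hermitian cone, and hyperbolic space with the M\"obius addition used in \cite{KM}.
\end{remark}

We shall need a rate of convergence under the following hypothesis.

\medskip
\noindent\textbf{(E)} \emph{The steps are i.i.d., and $\E\,e^{\eta\rho_1}<\infty$ for some $\eta>0$.}
\medskip

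\noindent Under (E) we fix $\alpha=\min\{1,\eta/(8m)\}$ and $B(X)=2(1+m\rho(X))e^{2m\alpha\rho(X)}$. Interpolating between the two bounds in \eqref{lip}, we have
\begin{equation}\label{holder}
|h_r(X,V)-h_r(X,W)|\le B(X)\,\delta(V,W)^\alpha,\qquad \E\big[B(X_1)e^{(2m+1)\alpha\rho_1}\big]<\infty.
\end{equation}
Also, by the Borel--Cantelli lemma, almost surely
\begin{equation}\label{rhostar}
\rho_n^*\le K_0\log n\quad\text{for all large }n,\qquad\text{where }K_0=2/\eta.
\end{equation}

\begin{proposition}\label{prop:rate}
Assume {\rm(E)} and let $\frac12<\gamma<1$. With probability one, $\mu(S_n)=n\lambda+O(n^\gamma)$ for every $S_0$.
\end{proposition}

\begin{proof}
Take a net of mesh $n^{-1/\alpha}$ and cardinality $n^{O(1)}$ in each Grassmannian. By \eqref{holder} and the strong law, restricting the supremum in $\Delta_n$ to this net changes it by $O(1)$. Bernstein's inequality and a union bound then give $\Delta_n=o(n^\gamma)$ almost surely.

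Let $z_r=\lambda_1+\dots+\lambda_r$. We first show that
\[
D_r(n)=w_r(n)-nz_r-(1+r(m-r))n^\gamma
\]
is bounded above for every $r$. This is clear for $r=0$ and $r=m$. Suppose that it fails for some other index. For $\eps>0$ put $u_r(n)=D_r(n)-\eps n$, and let the maximum $M$ of $u_r(n)$ over both indices be attained at $(r,p)$. As $\eps\to0$ we have $M\to\infty$, so $p\to\infty$ and $0<r<m$. Second differences in $r$ give
\[
g_r(j)\ge2j^\gamma-2\big(M-u_r(j)\big).
\]
Let $[s,t]$ be the largest interval of integers with $p\in[s,t]\subseteq[p/2,2p]$ on which $u_r\ge M-p^\gamma/4$. On this interval $g_r\ge p^\gamma/2$, so gap $r$ is open. By \eqref{affine}, $u_r=\phi+o(p^\gamma)$ on $[s,t]$, where $\phi(x)$ is an affine function minus $(1+r(m-r))x^\gamma$. We have $\phi''\ge2cp^{\gamma-2}$ on $[p/2,2p]$, with $c=c(\gamma)>0$.

Let $q=t$ if $\phi'(p)\ge0$, and $q=s$ otherwise. Then
\[
M\ge u_r(q)\ge M+cp^{\gamma-2}(q-p)^2-o(p^\gamma).
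\]
Hence $q-p=o(p)$ and $u_r(q)=M-o(p^\gamma)$. The increments of $u_r$ on $[p/2,2p]$ are $O(\log p)$, so the interval can be extended beyond $q$, a contradiction.

Thus $w_r(n)\le nz_r+O(n^\gamma)$. The reverse inequality holds for $r=0,m$ and, by Theorem \ref{thm:met}(ii), whenever $\lambda_r>\lambda_{r+1}$. Between consecutive indices of this kind $z_r$ is affine in $r$ while $w_r(n)$ is concave, so it holds for all $r$.
\end{proof}

\section{Simplicity of the Lyapunov spectrum}\label{sec:simple}

Our nondegeneracy condition is the following.

\medskip
\noindent\textbf{(N)} \emph{$\Pr\big(\xi_r(X_1,F)\ne0\big)>0$ for every $F\in\Fl$ and $0<r<m$.}
\medskip

\noindent For fixed $F$ and $r$, the equation $\xi_r(X,F)=0$ is a nontrivial polynomial relation among three leading minors of $k'Xk$. So (N) holds if the support of $X_1$ is Zariski dense in the space of symmetric matrices. In particular, it holds if the distribution of $X_1$ has a nonzero absolutely continuous component.

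\begin{theorem}\label{thm:simple}
Assume {\rm(E)}.
\begin{itemize}
\item[(i)] If {\rm(N)} holds then, for Lebesgue-almost every $S_0$, almost surely $\lambda_1>\dots>\lambda_m$.
\item[(ii)] Suppose that the distribution of $X_1$ has a nonzero absolutely continuous component. Then, for every $S_0$, almost surely $\lambda_1>\dots>\lambda_m$, and $F_\infty$ has a density with respect to $\mathrm{d}F$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex}
The exceptional set in (i) cannot be removed. Let $m=2$ and $D=\diag(e,e^{-1})$, and let $X_1=D^{\pm1}$ with equal probabilities. If $F^1$ makes an angle $\vartheta$ with the first axis, then $\xi_1(D^{\pm1},F)=2\log(\cosh1\pm\sinh1\cos2\vartheta)$, so (N) holds. The steps commute, and $L=0$ when $S_0=I_2$. Nevertheless the walk has positive speed from almost every starting point.
\end{example}

\subsection{A measure that is expanded by every step}

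For $Y\in\Pm$ with eigenvalues $y_i$, let $\pi(Y)=\prod_{i\le j}(y_i+y_j)$. This is the Jacobian of $Y\mapsto Y^2$ on the symmetric matrices. Writing $Y=S^{1/2}$, we define
\begin{equation}\label{nu}
\mathrm{d}\nu(S)=c_m\frac{\mathrm{d}S}{\pi(Y)^2}=c_m\frac{\mathrm{d}Y}{\pi(Y)}=\prod_{i<j}\tanh\frac{\mu_i-\mu_j}4\dd\mu\dd F.
\end{equation}
The last expression is in the coordinates $\mu=\mu(S)$, $F=F(S)$. It follows from the polar integration formula $\mathrm{d}Y\propto\prod_{i<j}(y_i-y_j)\dd y\dd F$ \cite[Section 13.3]{An}, and it fixes the constant $c_m$.

\begin{proposition}\label{prop:jac}
For each $X\in\Pm$, the map $S\mapsto S\circ X$ is a diffeomorphism of $\Pm$. Its Jacobian $J(S,X)$ relative to $\nu$ satisfies $J(S,X)\ge1$ for every $S$, with equality if and only if $X$ is scalar.
\end{proposition}

\begin{proof}
Let $\wt S=S\circ X$, $\wt Y=\wt S^{1/2}$ and $A=Y\circ X$. We have
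\[
\wt S=YXY=X^{-1/2}Z^2X^{-1/2},\qquad Z=X^{1/2}YX^{1/2}.
\]
This exhibits the map as a composition of diffeomorphisms. The Jacobians of the two congruences cancel, and $Z$ has the same spectrum as $A$. Therefore $\mathrm{d}\wt S=\pi(A)\dd Y$ and $J=\pi(Y)\pi(A)/\pi(\wt Y)^2$. Equivalently,
\begin{equation}\label{logJ}
\log J=\Psi(\mu(Y))+\Psi(\mu(A))-2\Psi(\mu(\wt Y)),\qquad\Psi(x)=\sum_{i\le j}\log(e^{x_i}+e^{x_j}).
\end{equation}
The function $\Psi$ is symmetric and convex, and it is strictly convex on every line not parallel to $(1,\dots,1)$.

Since $\wt S=Y^{1/2}AY^{1/2}$, submultiplicativity of the norms of exterior powers gives $w_r(\wt S)\le w_r(Y)+w_r(A)$, with equality for $r=m$. Thus $\mu(\wt Y)$ is majorized by $x=\frac12(\mu(Y)+\mu(A))$, and so it is a convex combination of permutations of $x$. Hence
\[
2\Psi(\mu(\wt Y))\le2\Psi(x)\le\Psi(\mu(Y))+\Psi(\mu(A)),
\]
which proves that $J\ge1$.

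Clearly $J=1$ if $X$ is scalar. Conversely, if $J=1$ then strict convexity gives $\mu(\wt Y)=x$ and $\mu(A)=\mu(Y)+(c,\dots,c)$ for some $c$. Rescaling $X$, we may assume $c=0$. Then $\tr A^2=\tr Y^2=\tr\wt S=\tr AY$. So $\tr(A-Y)^2=0$, that is, $A=Y$ and $X=I_m$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Under {\rm(N)}, $\inf\{\E\log J(S,X_1):G(S)\le R\}>0$ for every $R>0$.
\end{lemma}

\begin{proof}
Suppose that $\E\log J(S,X_1)\to0$ along a sequence with $G(S)\le R$. Write $Y=S^{1/2}=k\diag(y_1,\dots,y_m)k'$ with $y_1\ge\dots\ge y_m$. Passing to a subsequence, we may assume that $k\to k_0$ and that each ratio $y_i/y_{i+1}$ converges in $[1,\infty]$. The infinite limits cut $\{1,\dots,m\}$ into blocks, at least one of which has two or more elements.

Fix $X\in\Pm$. For a block $b=\{p+1,\dots,q\}$, let $D_b=\lim\diag(y_i/y_q)_{i\in b}$. Let $X_b$ be the Schur complement of the leading $p\times p$ submatrix of $k_0'Xk_0$ in its leading $q\times q$ submatrix.

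For $t\in\{1,2\}$, let $z_1\ge\dots\ge z_m$ be the eigenvalues of $Y^t\circ X$. We claim that the numbers $z_i/y_q^t$, $i\in b$, converge to the eigenvalues of $D_b^tX_b$. Let $\sigma_s$ denote the $s$th elementary symmetric function. By Lemma \ref{lem:step}(i), $z_i/y_i^t$ is bounded away from $0$ and $\infty$. So, for $0\le s\le q-p$,
\[
\sigma_s\big((z_i/y_q^t)_{i\in b}\big)=\frac{\sigma_{p+s}(z)}{y_q^{ts}\sigma_p(z)}+o(1),\qquad\text{while}\quad\sigma_{p+s}(z)=\sum_{|I|=p+s}\det(k'Xk)_{I,I}\prod_{i\in I}y_i^t.
\]
Only the sets $I$ with $\{1,\dots,p\}\subseteq I\subseteq\{1,\dots,q\}$ contribute to the limit. By Schur's determinant formula, that limit is the sum of the principal $s\times s$ minors of $D_b^tX_b$. This proves the claim.

Now consider the terms of \eqref{logJ} indexed by the pairs $i\le j$. Those with $i,j\in b$ have a sum that tends to $\log J(D_b^2,X_b)$, computed in dimension $q-p$; this is $0$ if $q-p=1$. For fixed $j>q$, those with $i\in b$ have the sum
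\[
\sum_{i\in b}\big(\mu_i(Y)+\mu_i(A)-2\mu_i(\wt Y)\big)+o(1)\ \longrightarrow\ \log\frac{\det D_b\,\det(D_bX_b)}{\det(D_b^2X_b)}=0.
\]
Therefore $\log J(S,X)\to\sum_b\log J(D_b^2,X_b)$.

Taking $X=X_1$, we conclude from Fatou's lemma and Proposition \ref{prop:jac} that each $X_b$ is almost surely scalar. But the squared diagonal entries of the Cholesky factor of $X_b$ are $e^{H_i(X,F)}$, $i\in b$, where $F$ is the flag of $k_0$. For a block with at least two elements this contradicts (N).
\end{proof}

\subsection{A bound on the time spent with a small gap}

Fix a ball $\B=\{S:\rho(S)\le R_0\}$. Until the last step of the proof of Theorem \ref{thm:simple}, we assume (E) and (N), and we take $S_0$ to be independent of the steps, with distribution proportional to the restriction of $\nu$ to $\B$. We write $T_n$ for the diffeomorphism $S_0\mapsto S_n$ determined by the steps.

\begin{lemma}\label{lem:time}
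For every $\eps>0$, $\ \sum_{j<n}\E\,e^{-\eps G(S_j)}=O(\log n)$.
\end{lemma}

\begin{proof}
By change of variables, Lemma \ref{lem:step}(i) and \eqref{nu},
\[
\E\Big[\prod_{j<n}J(S_j,X_{j+1})\,\Big|\,X_1,\dots,X_n\Big]=\frac{\nu(T_n\B)}{\nu(\B)}\le\frac{2^m(R_0+\rho_1+\dots+\rho_n)^m}{\nu(\B)}.
\]
Two applications of Jensen's inequality give $\sum_{j<n}\E\log J(S_j,X_{j+1})=O(\log n)$. By Lemma \ref{lem:uniform} it follows that, for every $R$,
\begin{equation}\label{visits}
\sum_{j<n}\Pr\big(G(S_j)\le R\big)=O(\log n).
\end{equation}

To handle larger gaps we use a bounded Lyapunov function. We may assume that $\eps<\alpha/2$. For $\theta\in\{\eps/2,\eps\}$ define
\[
c_{r,\theta}(F)=\E\,e^{-\theta\xi_r(X_1,F)}-1,\qquad\Phi(S)=\sum_{r,\theta}c_{r,\theta}(F(S))\,e^{-\theta g_r(S)}.
\]
By \eqref{holder}, each $c_{r,\theta}$ is $\alpha$-H\"older on $\Fl$. If $c_{r,\eps/2}$ and $c_{r,\eps}$ both vanished at $F$, then $e^{-\eps\xi_r(X_1,F)/2}$ would have mean $1$ and variance $0$, contrary to (N). By compactness, $c_{r,\eps/2}^2+c_{r,\eps}^2\ge2c$ on $\Fl$ for some $c>0$.

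Let $\wt S=S\circ X_1$, $F=F(S)$ and $\wt F=F(\wt S)$. By Lemma \ref{lem:step} and \eqref{holder},
\[
\delta(F,\wt F)^\alpha\le2e^{2m\alpha\rho_1-\alpha G(S)/2},\qquad|g_r(\wt S)-g_r(S)-\xi_r(X_1,F)|\le4B(X_1)\delta(F,\wt F)^\alpha.
\]
Both $g_r(\wt S)$ and $g_r(S)+\xi_r(X_1,F)$ are at least $-2\rho_1$. So the moment bound in \eqref{holder} gives, uniformly in $S$,
\[
\E\big[c_{r,\theta}(\wt F)e^{-\theta g_r(\wt S)}\big]=c_{r,\theta}(F)\big(1+c_{r,\theta}(F)\big)e^{-\theta g_r(S)}+O(e^{-\alpha G(S)/2}).
\]
Summing over $r$ and $\theta$, we obtain for suitable constants $C$ and $R$
\[
\E\,\Phi(S\circ X_1)-\Phi(S)\ \ge\ 2ce^{-\eps G(S)}-Ce^{-\alpha G(S)/2}\ \ge\ ce^{-\eps G(S)}-C\mathbf 1_{\{G(S)\le R\}}.
\]
Sum this inequality along the walk, and use \eqref{visits} and the boundedness of $\Phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simple}}

Let $K=8mK_0+9$, and call $n$ a \emph{collision} if $G(S_n)<K\log n$. By \eqref{rhostar}, all gaps are open at every sufficiently large time that is not a collision.

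\medskip\noindent
\emph{Step 1: Almost surely there are finitely many collisions.} Let $p_n$ be the probability that $n$ is a collision. Then $p_n\le n^{\eps K}\E\,e^{-\eps G(S_n)}$, so Lemma \ref{lem:time} with $\eps=1/(40K)$ gives
\begin{equation}\label{sum}
\sum_nn^{-1/20}p_n<\infty.
\end{equation}
In particular, the sum of $n^{-1/20}$ over all collisions is almost surely finite.

Put $\ell=\lfloor n^{9/10}\rfloor$, and call a collision $n$ \emph{terminal} if none of $n+1,\dots,n+\ell$ is a collision. If there were infinitely many collisions but only finitely many terminal ones, then $[N,2N]$ would contain at least a constant multiple of $N^{1/10}$ collisions for all large $N$, and the sum just mentioned would diverge. So it suffices to show that there are finitely many terminal collisions.

Let $n$ be a large terminal collision, and choose $r$ with $g_r(n)<K\log n$. Because $n$ is large, $\lambda_r=\lambda_{r+1}$. Hence $g_r(n+1+\ell)=O(n^{3/5})$ by Proposition \ref{prop:rate}. Set
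\[
W_j=\sum_{i=1}^j\xi_r(X_{n+1+i},F_{n+1}),\qquad0\le j\le\ell.
\]
By Lemma \ref{lem:step}(iii), $\delta(F_{n+1+j},F_{n+1})\le2\ell e^{2m\rho^*_{2n}}n^{-K/2}$ for these $j$. Therefore Lemma \ref{lem:step}(ii), \eqref{lip} and \eqref{rhostar} give
\[
|g_r(n+1+j)-g_r(n+1)-W_j|\le16\ell^2e^{4m\rho^*_{2n}}n^{-K/2}=o(1).
\]
Gaps are nonnegative, and $g_r(n+1)\le K\log n+2\rho_{n+1}$. So, with $a=2K\log n$,
\begin{equation}\label{event}
\min_{j\le\ell}W_j\ge-a\qquad\text{and}\qquad W_\ell\le n^{2/3}.
\end{equation}
We show that, for each fixed $n$ and $r$, the conditional probability of \eqref{event} given $S_0,X_1,\dots,X_{n+1}$ is $O(n^{-1/20})$, uniformly. Then \eqref{sum} and the Borel--Cantelli lemma complete Step 1.

Conditionally, $W$ is a random walk whose increments are distributed as $\xi=\xi_r(X_1,F)$ for a fixed flag $F$. Uniformly in $F$, the moment $\E\,e^{\eta|\xi|/2}$ is bounded and, by (N) and compactness, $\E\,\xi^2$ is bounded away from $0$.

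If $\E\,\xi\ge n^{-1/5}$, then $W_\ell$ has mean at least $n^{7/10}/2$ and variance $O(n^{9/10})$. Chebyshev's inequality gives $\Pr(W_\ell\le n^{2/3})=O(n^{-1/2})$.

If $\E\,\xi<n^{-1/5}$, put $\theta=n^{-1/10}$. For large $n$,
\[
\varphi:=\E\,e^{-\theta\xi}=1-\theta\,\E\,\xi+\tfrac12\theta^2\E\,\xi^2+O(\theta^3)\ge1+c\theta^2
\]
with $c>0$. Let $\tau$ be the first $j$ with $W_j<-a$, and let $\xi^*$ be the largest absolute value of the first $\ell$ increments. Optional stopping of the martingale $e^{-\theta W_j}\varphi^{-j}$ at $\min\{\tau,\ell\}$ yields
\[
1\le\E\big[e^{\theta(a+\xi^*)};\tau\le\ell\big]+e^{\theta a}\varphi^{-\ell}\le\E\,e^{\theta(a+\xi^*)}-\Pr(\tau>\ell)+e^{\theta a}\varphi^{-\ell}.
\]
By Jensen's inequality, $\E\,e^{\theta\xi^*}\le(\ell\,\E\,e^{\eta|\xi|/2})^{2\theta/\eta}=1+O(\theta\log n)$. Hence $\Pr(\tau>\ell)=O(n^{-1/10}\log n)$, as required.

By Step 1 and Lemma \ref{lem:open}, almost surely $F_\infty=\lim F_n$ exists and, for every $r$,
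\begin{equation}\label{diverge}
\sum_{j=1}^n\xi_r(X_j,F_\infty)=g_r(n)+O(1)\longrightarrow+\infty.
\end{equation}

\medskip\noindent
\emph{Step 2: Given all the steps, $F_\infty$ has a density.} Fix the steps. Let $\B_N$ be the set of $S_0\in\B$ for which all gaps are open at all times $n\ge N$. By Step 1, for almost every choice of steps these sets cover $\B$ up to a $\nu$-null set. Lemma \ref{lem:open} with $t=n$ provides a constant $C_N$ such that
\[
\Big\|\mu(S_n)-\sum_{j=1}^nH(X_j,F_n)\Big\|_\infty\le C_N\qquad(S_0\in\B_N,\ n\ge N).
\]
Thus, on $T_n\B_N$, the coordinate $\mu$ is confined to a cube of side $2C_N$ determined by the coordinate $F$. For an open set $O\subseteq\Fl$, Proposition \ref{prop:jac} and \eqref{nu} now give
\[
\nu\big(\B_N\cap\{F_n\in O\}\big)\le\nu\big(T_n(\B_N\cap\{F_n\in O\})\big)\le(2C_N)^m\int_O\mathrm{d}F.
\]
By Fatou's lemma the same bound holds for $\nu(\B_N\cap\{F_\infty\in O\})$. By outer regularity it then holds for all Borel sets $O$, which proves the assertion.

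\medskip\noindent
\emph{Step 3: Proof of (i).} Let $F$ be a fixed flag with $\Lambda_r(F)\le\Lambda_{r+1}(F)$. By the strong law and the recurrence of centered random walks \cite{CF}, the probability that $\sum_{j\le n}\xi_r(X_j,F)\to+\infty$ is zero. By Step 2, the joint distribution of $(\{X_j\},F_\infty)$ is absolutely continuous with respect to the product of the distribution of $\{X_j\}$ and $\mathrm{d}F$. So \eqref{diverge} and Fubini's theorem imply that $\Lambda_r(F_\infty)>\Lambda_{r+1}(F_\infty)$ almost surely. Dividing \eqref{diverge} by $n$ and using $\Delta_n=o(n)$, we get $\lambda_r>\lambda_{r+1}$. Since $R_0$ was arbitrary, (i) follows.

\medskip\noindent
\emph{Step 4: Proof of (ii).} Steps 2 and 3 show that both conclusions of (ii) hold whenever $S_0$ is independent of the steps and has a density. Now let $S_0$ be arbitrary. Generate each step by first tossing a coin to choose between the absolutely continuous and the singular part of its distribution, and let $\tau$ be the first time that the former is chosen. For fixed $S$ the map $X\mapsto S\circ X$ is linear and invertible, so $S_\tau$ has a density. The later steps are i.i.d.\ with the original distribution and are independent of $S_\tau$. Restarting the walk at time $\tau$ changes neither $\lambda$ nor $F_\infty$, and (ii) follows. \qed

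\subsection{Fluctuations and the support of the limit}

Let $\Gamma(F)$ denote the covariance matrix of $H(X_1,F)$.

\begin{theorem}\label{thm:clt}
Assume {\rm(E)}, and let $S_0$ be such that the exponents are almost surely distinct. Then
\[
\Big(F_\infty,\ \frac{\mu(S_n)-n\lambda}{\sqrt n}\Big)\longrightarrow\big(F_\infty,\ \Gamma(F_\infty)^{1/2}N\big)
\]
in distribution, where $N$ is a standard normal vector independent of $F_\infty$.
\end{theorem}

\begin{proof}
Put $\bar H(X,F)=H(X,F)-\Lambda(F)$. By Theorem \ref{thm:met}(iii), $\mu(S_n)-n\lambda=\sum_{j\le n}\bar H(X_j,F_\infty)+O(1)$. Let $s=\lfloor n^{1/4}\rfloor$. Almost surely, the first $s$ terms contribute $O(s)$. By \eqref{holder}, replacing $F_\infty$ by $F_s$ in the remaining terms causes an error $O(n\,\delta(F_s,F_\infty)^\alpha)$, which tends to $0$ because the flags converge exponentially fast.

Given $F_s$, the vectors $\bar H(X_j,F_s)$, $s<j\le n$, are i.i.d.\ and centered, with uniformly bounded third moments. The conditional characteristic function at $u$ of their sum divided by $\sqrt n$ is therefore $\exp(-\frac12u'\Gamma(F_s)u)+o(1)$. Since $\Gamma$ is continuous and $F_s\to F_\infty$, the result follows.
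\end{proof}

The possible limits are described by the open set
\[
\A=\{F\in\Fl:\Lambda_1(F)>\dots>\Lambda_m(F)\}.
\]

\begin{lemma}\label{lem:trap}
Let the steps be i.i.d.\ with $\E\rho_1<\infty$, and let $F_*\in\A$. For every sufficiently small $\eps>0$ there are a constant $c>0$ and an almost surely finite function $R$ of the steps with the following property. If $\delta(F_0,F_*)\le\eps$ and $G(S_0)\ge R$, then $\delta(F_n,F_*)\le2\eps$ and $G(S_n)\ge cn$ for all $n$.
\end{lemma}

\begin{proof}
Let $O$ be the closed ball of radius $2\eps$ about $F_*$, and put
\[
\zeta_r(X)=2\inf_{F\in O}h_r(X,F^r)-\sup_{F\in O}h_{r-1}(X,F^{r-1})-\sup_{F\in O}h_{r+1}(X,F^{r+1}).
\]
For small $\eps$, dominated convergence gives $\E\,\zeta_r(X_1)>c$ for all $r$ and some $c>0$. So there are almost surely finite $R_1$ and $R_2$ such that
\[
\sum_{j\le n}\zeta_r(X_j)\ge cn-R_1\ \text{ for all }n\ge0\text{ and all }r,\qquad\sum_{n\ge0}2e^{2m\rho_{n+1}-cn/2}=R_2.
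\]
Choose $R\ge R_1$ with $R_2e^{-(R-R_1)/2}\le\eps$. If $F_0,\dots,F_n\in O$, then Lemma \ref{lem:step}(ii) gives $G(S_j)\ge R-R_1+cj$ for $j\le n$. Lemma \ref{lem:step}(iii) then gives $\delta(F_0,F_{n+1})\le\eps$, so $F_{n+1}\in O$. The lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:support}
Assume {\rm(E)}, and suppose that $X_1$ has a density that is positive on $\Pm$. For every $S_0$, the support of $F_\infty$ is the closure of $\A$. The vector $\lambda$ is deterministic if and only if $\Lambda$ is constant on $\Fl$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:met} and \ref{thm:simple}, $F_\infty\in\A$ and $\lambda=\Lambda(F_\infty)$ almost surely. Conversely, let $F_*\in\A$ and apply Lemma \ref{lem:trap} to the steps $X_2,X_3,\dots$. The matrix $S_1$ is independent of these steps and has a positive density, so with positive probability $\delta(F_1,F_*)\le\eps$ and $G(S_1)\ge R$. Hence $F_*$ lies in the support of $F_\infty$.

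If $\Lambda$ is constant then so is $\lambda$. If $\lambda$ is deterministic, then $\Lambda=\lambda$ on the closure of $\A$. As the coordinates of $\lambda$ are distinct, the nonempty open set $\A$ is then also closed, and so it equals $\Fl$.
\end{proof}

\section{The Wishart random walk with an arbitrary matrix parameter}\label{sec:wishart}

Let $a>\frac12(m-1)$ and $\Sigma\in\Pm$. The Wishart distribution $W_m(a,\Sigma)$ has density proportional to
\[
(\det x)^{a-(m+1)/2}\exp(-\tfrac12\tr\Sigma^{-1}x),\qquad x\in\Pm.
\]
Let $\psi$ be the digamma function and $\psi_1$ its derivative, and define $\beta\in\R^m$ by
\[
\beta_r=\log2+\psi\big(a-\tfrac12(r-1)\big).
\]
Let $\Pi$ be the convex hull of the permutations of $\mu(\Sigma)$, and set
\[
\mathcal Q=(\beta+\Pi)\cap\{x\in\R^m:x_1\ge\dots\ge x_m\}.
\]
As in \cite{BR}, let $U_n=\max_{1\le j\le n}d_R(I_m,S_j)$.

\begin{theorem}\label{thm:wishart}
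Let the steps be i.i.d.\ with distribution $W_m(a,\Sigma)$, and let $S_0\in\Pm$.
\begin{itemize}
\item[(i)] Almost surely the exponents are distinct, $\lambda=\beta+H(\Sigma,F_\infty)$, and $U_n/n\to|\lambda|$.
\item[(ii)] The support of $\lambda$ is $\mathcal Q$. If $\Sigma$ is scalar, then $\mathcal Q$ is a single point. Otherwise $\mathcal Q$ has dimension $m-1$, and $\lambda$ has a density with respect to Lebesgue measure on $\mathcal Q$.
\item[(iii)] Jointly with $F_\infty$, the vector $n^{-1/2}(\mu(S_n)-n\lambda)$ converges in distribution to a centered normal vector independent of $F_\infty$. Its coordinates are independent, with variances $\psi_1\big(a-\frac12(r-1)\big)$, $r=1,\dots,m$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $X_1=\Sigma^{1/2}W\Sigma^{1/2}$ with $W\sim W_m(a,I_m)$. Then $\rho_1\le\rho(\Sigma)+\rho(W)$, and $\rho(W)$ has an exponential moment \cite[Section 4.2]{BR}. So (E) holds, and Theorems \ref{thm:simple}, \ref{thm:clt} and \ref{thm:support} apply.

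Let $F$ be the flag of $k\in O(m)$, and let $C$ be the lower triangular Cholesky factor of $k'\Sigma k$. By Bartlett's decomposition \cite[Chapter 7]{An}, $k'X_1k$ is distributed as $(CT)(CT)'$, where $T$ is lower triangular and the variables $T_{rr}^2\sim\chi^2_{2a-r+1}$ are independent. Hence $H(X_1,F)$ is distributed as $H(\Sigma,F)+(\log T_{rr}^2)_{r}$, and
\[
\Lambda(F)=\beta+H(\Sigma,F),\qquad\Gamma(F)=\diag\Big(\psi_1\big(a-\tfrac12(r-1)\big)\Big)_{1\le r\le m}.
\]
This proves (i) and (iii).

Kostant's nonlinear convexity theorem \cite[Theorem 4.1]{Ko} states, in our notation, that $\{H(\Sigma,F):F\in\Fl\}=\Pi$. So $\Lambda(\A)$ is the set of points of $\beta+\Pi$ with strictly decreasing coordinates. This set contains the center of $\beta+\Pi$, because $\beta_1>\dots>\beta_m$. By convexity its closure is $\mathcal Q$, which is therefore the support of $\lambda$.

If $\Sigma$ is not scalar, then $\Pi$ has dimension $m-1$, and hence so does $\mathcal Q$. By Sard's theorem, the real analytic map $F\mapsto H(\Sigma,F)$ has rank $m-1$ at some point, and thus almost everywhere on $\Fl$. Consequently it carries the absolutely continuous distribution of $F_\infty$ to an absolutely continuous distribution on $\Pi$.
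\end{proof}

\begin{example}
Let $m=2$ and $b=\psi(a)-\psi(a-\frac12)$, and let $\Sigma$ have condition number $e^\kappa>1$. Then $\lambda_1+\lambda_2$ is constant, while $\lambda_1-\lambda_2$ has a density with support $[\max\{0,b-\kappa\},\,b+\kappa]$. However small $\kappa$ is, $U_n/n$ does not concentrate about any constant.
\end{example}

\begin{remark}
We do not know whether the exponential moment in Theorem \ref{thm:simple} can be replaced by a first moment. Nor do we know whether (N) can be replaced by the necessary condition that $X_1$ is not almost surely scalar.
\end{remark}

\appendix
\section{Failure of the Hoffmann-J{\o}rgensen inequality without invariance}\label{app}

Let $S_0=I_m$ and $M_n=\max_{j\le n}d_R(I_m,X_j)$. For i.i.d.\ orthogonally invariant steps, the simplest of the inequalities in \cite{BR} is
\[
\Pr(U_n>s+3t)\le\Pr(M_n>s)+[\Pr(U_n>t)]^2.
\]
Khare \cite{Kh} studies such inequalities for monoids with a left-invariant metric. The metric $d_R$ is left-invariant for $\circ$, so only associativity is missing here. The next result shows that it cannot be dispensed with.

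\begin{proposition}
Let $m=2$, $C\ge1$ and $\gamma>1$. There are i.i.d.\ steps taking three values, an integer $n$, and numbers $s,t>0$ such that
\[
\Pr\big(U_n>C(s+t)\big)>C\Big(\Pr(M_n>s)+[\Pr(U_n>t)]^\gamma\Big).
\]
\end{proposition}

\begin{proof}
For the steps $D^{\pm1}$ of Example \ref{ex}, the flag with $\vartheta=\pi/4$ belongs to $\A$. By Lemma \ref{lem:trap} there are $A\in\mathcal P_2$ and $c>0$ such that the walk with those steps, started at $A$, satisfies $G(S_j)\ge cj$ for all $j$ with probability at least $\frac12$.

Fix $K>\gamma/(\gamma-1)$ and put $p=n^{-K}$. Let each step equal $A$ with probability $p$, and $D$ or $D^{-1}$ with probability $(1-p)/2$ each. Take $s=\max\{d_R(I_2,A),\sqrt2\}$ and $t=n^{2/3}$, so that $\Pr(M_n>s)=0$.

If $A$ does not occur among the first $n$ steps, then $U_n/\sqrt2$ is the maximal absolute value of a simple random walk. Hence, for large $n$,
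\[
\Pr(U_n>t)\le np+2\exp(-n^{1/3}/4)\le2np,
\]
and $[\Pr(U_n>t)]^\gamma=o(p)$ by the choice of $K$. On the other hand, $|\mu(S)|\ge G(S)/\sqrt2$ and $C(s+t)=o(n)$. Considering the event that only the first of the $n$ steps equals $A$, we obtain
\[
\Pr\big(U_n>C(s+t)\big)\ge\tfrac12p(1-p)^{n-1}\ge p/4
\]
for large $n$.
\end{proof}

\end{document}
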